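# LARGE DEVIATIONS FOR CONSTRAINED STOCHASTIC APPROXIMATION WITH MOMENTUM ON POLYTOPES

Claude

*Autonomous unpublished manuscript*

Let $G$ be a convex polytope in $R^r$. We study the heavy ball algorithm projected onto $G$, with step $\varepsilon^2$ and momentum $1-\gamma\varepsilon$, driven by bounded i.i.d. noise that can push it in every direction. As $\varepsilon\to0$ it behaves like a particle making inelastic impacts with $\partial G$. The force does not determine the path of such a particle, so the continuity arguments used for algorithms without momentum fail. We prove that the algorithm, started at rest, nevertheless obeys a large deviation principle on every polytope. The action functional is identified, including the impact law at corners. For gradient mean dynamics we obtain the escape time from a neighborhood of an isolated critical point. At a local minimum with strict complementarity, the escape exponent of a small neighborhood is of order $\gamma$ as $\gamma\to0$, unless the minimum is a vertex, where it is of order one. In a one-dimensional double well, high momentum therefore selects the well at the boundary even when the interior well is deeper.

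*AMS Subject Classification.* Primary 62L20; Secondary 60F10, 70F35.

*Key words:* Constrained stochastic approximation, momentum, large deviations, escape times, inelastic impacts.

## 1. Introduction.

Let $G$ be a compact convex polytope with nonempty interior, and let $\Pi_G$ be the nearest point map. We consider

$$X_{n+1}=\Pi_G\big(X_n+(1-\gamma\varepsilon)(X_n-X_{n-1})+\varepsilon^2b(X_n,\xi_n)\big).\tag{1.1}$$

This is the stochastic projected form of the heavy ball method (Polyak, 1964; Ochs et al., 2014), with step $a=\varepsilon^2$ and momentum $\beta=1-\gamma\varepsilon$. The scaling $1-\beta\asymp\sqrt a$ is the one under which momentum accelerates convergence. The state is $(X_n,V_n)$, where $V_n=(X_n-X_{n-1})/\varepsilon$.

For the algorithm without momentum, Kushner and Dupuis (1986) found the action functional and the mean escape time from a stable point; see also Dupuis and Kushner (1987). Their method, like the later one based on the Skorokhod map (Dupuis and Ishii, 1991), needs the constrained path to depend continuously on the accumulated forcing. The recent results of Azizian et al. (2024) concern algorithms with neither constraints nor momentum. Large deviations with inertia have been studied without constraints (Chen and Freidlin, 2005; Gadat et al., 2013). I know of no large deviation principle for an algorithm with both.

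The obstacle is that (1.1) is also the scheme of Paoli and Schatzman (2002) for a particle with completely inelastic impacts,

$$\ddot x+\gamma\dot x\in u-N(x),\tag{1.2}$$

where $u$ is the force and $N(x)$ the outward normal cone. This problem is ill posed in two ways. First, impacts can accumulate, so that even on a half line a $C^\infty$ force can produce several motions from rest (Ballard, 2000; see Bertoin, 2008, for a white noise force). Second, the outcome at an obtuse corner is discontinuous in the data (Paoli, 2005). For (1.1) it depends on the position at scale $\varepsilon$, well below the random fluctuations of size $\sqrt\varepsilon$. A large deviation principle concerns all forces at once, so neither difficulty can be set aside as exceptional.

We show that the noise can select any one of the competing motions at no extra exponential cost. This gives the action functional and the escape times.

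It also shows an effect peculiar to constraints. For moderate $\beta$, momentum acts like a change of step to $a/(1-\beta)=\varepsilon/\gamma$ (Yuan et al., 2016), which suggests escape times $\exp(\text{const}\cdot\gamma/\varepsilon)$. That order is correct for minima in the interior or inside a face. At a vertex it is too small by an unbounded factor as $\gamma\to0$.

Sections 2 and 3 give the assumptions and results. Section 4 outlines the method and proves the upper bound. Section 5 analyzes impacts, Section 6 proves the lower bound, and Section 7 treats escape times.

## 2. Assumptions.

Write $G=\{x:\nu_i\cdot x\le c_i,\ i\le k\}$ with $|\nu_i|=1$. Wall $i$ is *active* at $x$ if $\nu_i\cdot x=c_i$. The active normals generate $N(x)$, and $C(x)=\{v:\nu_i\cdot v\le0\text{ for active }i\}$. A vector is *tangent* at $x$ if it is orthogonal to all active normals. The following are assumed throughout.

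**(A1)** The $\xi_n$ are i.i.d., $|b|\le B$, and $b(\cdot,\xi)$ has Lipschitz constant $\ell$ on $G$.

**(A2)** There is $\rho\in(0,1)$ such that $P\{e\cdot b(x,\xi_0)\ge\rho\}\ge\rho$ for all $x\in G$ and all unit vectors $e$.

No density is needed, and $\xi_n$ may take finitely many values. Put $\bar b(x)=Eb(x,\xi_0)$ and

$$H(\alpha,x)=\log Ee^{\alpha\cdot b(x,\xi_0)},\qquad L(u,x)=\sup_\alpha[\alpha\cdot u-H(\alpha,x)].$$

Let $L_0=\log(1/\rho)$. Then $H(\alpha,y)\ge\rho|\alpha|-L_0$ and $H(\alpha,y)\ge H(\alpha,x)-\ell|\alpha||x-y|$. A convex combination of these bounds gives, for $0\le\lambda\le1$,

$$L(\lambda u+w,y)\le\lambda L(u,x)+(1-\lambda)L_0\quad\text{if }|w|+\ell|x-y|\le(1-\lambda)\rho.\tag{2.1}$$

Since $L$ is lower semi-continuous and convex in $u$, (2.1) shows that it is continuous on the interior of $\{L<\infty\}$. By Hoeffding's lemma, and because (A2) makes the covariance uniformly positive definite,

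$$|w|^2/2B^2\le L(\bar b(x)+w,x)\le M_0|w|^2,\tag{2.2}$$

where the upper bound is for small $w$.

**Impacts.** Let $C$ be a cone of the form $C(x)$. An *$\eta$-orbit* is a sequence with $y_0\in C$ and

$$y_{n+1}=\Pi_C(y_n+v_n+p_n),\qquad v_{n+1}=y_{n+1}-y_n,\qquad \sum|p_n|\le\eta .$$

The *impact relation* $R(C)$ consists of the pairs $(v,w)\in(-C)\times C$ such that, for every $\eta>0$, some finite $\eta$-orbit has its first velocity within $\eta$ of $v$ and its last within $\eta$ of $w$. It depends only on the geometry. It is unchanged by positive scaling, and by adding the same element of $C\cap(-C)$ to $v$ and $w$.

**Motions.** A *motion* with bounded measurable *force* $u$ is a Lipschitz path $\phi$ in $G$, with $\dot\phi$ locally of bounded variation, such that on the interior of its time interval

$$d\dot\phi=(u-\gamma\dot\phi)\,dt-\sum_i\nu_i\,d\kappa_i,\qquad(\dot\phi(t-),\dot\phi(t+))\in R(C(\phi(t))).\tag{2.3}$$

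Here $\kappa_i$ is a nonnegative measure carried by the times at which wall $i$ is active. At an interior continuity point of $\dot\phi$, the velocity is tangent and the second condition is automatic. Motions in a cone are defined in the same way. The *cost* of a motion is $\int L(u,\phi)\,dt$.

Fix an initial point $x$. If $\phi$ is a motion on $[0,T]$ with $\phi(0)=x$ and $\dot\phi(0+)=0$, define

$$S_G^\gamma(T,\phi)=\int_0^T\min_{k\in N(\phi(t))}L\big(\ddot\phi(t)+\gamma\dot\phi(t)+k,\ \phi(t)\big)\,dt,\tag{2.4}$$

where $\ddot\phi$ is the almost everywhere derivative. Set $S_G^\gamma(T,\phi)=\infty$ for other paths. By measurable selection, (2.4) is the least cost among the forces that produce $\phi$.

## 3. Main results.

Let $x^\varepsilon(\cdot)$ be piecewise linear with $x^\varepsilon(n\varepsilon)=X_n$. Paths carry the sup norm, and subsets of $G$ carry the relative topology.

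**THEOREM 1.** *Assume (A1) and (A2), fix $\gamma>0$, and let $(X_0,V_0)\to(x,0)$ as $\varepsilon\to0$. Then $S_G^\gamma(T,\cdot)$ has compact level sets, and for every Borel set $A$ of continuous $G$-valued paths on $[0,T]$,*

$$-\inf_{A^0}S_G^\gamma(T,\cdot)\le\liminf_\varepsilon\varepsilon\log P\{x^\varepsilon\in A\}\le\limsup_\varepsilon\varepsilon\log P\{x^\varepsilon\in A\}\le-\inf_{\bar A}S_G^\gamma(T,\cdot).$$

**Remarks.** Suppose that $\nu_i\cdot\nu_j\le0$ for distinct active walls, as for a box or a regular simplex. Then the impact law says that the velocity keeps only its tangent component (Lemma 1).

At an obtuse corner the law can be multivalued. Take the planar cone $\{(s,t):t\ge|s|\tan\alpha\}$ with $0<\alpha<\pi/4$, and $v=(0,-1)$. An orbit on the axis stops at the apex. An orbit far from the axis slides down one wall and up the other with speed $\sin\alpha\cos2\alpha$. All three outcomes are allowed in (2.4) free of charge, whereas Moreau's classical law $w=\Pi_Cv$ allows only the first.

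Now suppose that $\bar b=-\nabla f$. Call $x$ *critical* if $\bar b(x)\in N(x)$. Let $D\ne G$ be an open set that is the interior of its closure, and let $\Theta\in D$ be the only critical point in $\bar D$. Put $\tau_D^\varepsilon=\min\{n:X_n\notin D\}$ and

$$S_D^\gamma(\Theta)=\inf\{S_G^\gamma(T,\phi):\phi(0)=\Theta,\ \phi(T)\notin D,\ T<\infty\}.$$

**THEOREM 2.** *Under these conditions and those of Theorem 1, with $x=\Theta$,*

$$\lim_\varepsilon\varepsilon\log E\tau_D^\varepsilon=S_D^\gamma(\Theta),\qquad\varepsilon\log\tau_D^\varepsilon\to S_D^\gamma(\Theta)\ \text{ in probability}.$$

**THEOREM 3.** *Suppose in addition that $\Theta$ is a local minimum of $f$ on $G$, and that $\bar b(\Theta)$ lies in the relative interior of $N(\Theta)$. For each sufficiently small $D$ there are $c,M>0$ such that, for all small $\gamma$,*

$$c\gamma\le S_D^\gamma(\Theta)\le M\gamma\quad\text{if $\Theta$ is not a vertex of }G,$$

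$$c\le S_D^\gamma(\Theta)\le M\quad\text{if $\Theta$ is a vertex of }G.$$

Away from vertices, weak noise can build up an oscillation over many periods. Near a vertex, impacts destroy the oscillation. This can decide which minimum the algorithm selects.

**COROLLARY.** *Let $G=[0,1]$, $\bar b=-f'$, and $0<d<x_1<x_2<1$. Suppose that $f'>0$ on $[0,x_1)\cup(x_2,1]$, that $f'<0$ on $(x_1,x_2)$, and that $f(1)>f(x_1)$. For every sufficiently small $\gamma$, the probability of $\{X_n<d\}$ under any stationary law tends to one as $\varepsilon\to0$. This holds however far $f(x_2)$ lies below $f(0)$.*

Curved boundaries, correlated noise and decreasing steps, all of which Kushner and Dupuis allow when there is no momentum, are not covered here.

## 4. Outline of the Method, and the Upper Bound.

Every limit of the algorithm is a motion, and the upper bound follows from an exponential martingale. For the lower bound, tilting the noise toward the force of a given motion is not enough, because the algorithm may follow another motion with the same force. We use induction on the number of active walls. Accumulating impacts are removed by a logarithmic cutoff. Each remaining impact is resolved into motions involving fewer walls, followed by at most one microscopic orbit, at which the algorithm is aimed by feedback.

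The martingale and tilting estimates are standard (Dupuis and Ellis, 1997). So is the use of an interior ball to bound the variation of velocities (Monteiro Marques, 1993).

For an orbit, $v_{n+1}$ is the projection of $v_n+p_n$ onto $C-y_n$, which contains $C$. Put $k_n=v_n+p_n-v_{n+1}$, an outward normal at $y_{n+1}$. If $C$ contains the closed ball of radius $d\ge0$ about $e$, then

$$|v_{n+1}-e|^2+|k_n|^2+2d|k_n|\le|v_n+p_n-e|^2.\tag{4.1}$$

Taking $d>0$ shows that the velocities of an infinite $0$-orbit converge. Their limit is $\lim y_n/n$, so it lies in $C$. Also, for $n\ge1$,

$$\nu_i\cdot v_n\ge0\ge\nu_i\cdot v_{n+1}\quad\text{if wall $i$ is active at }y_n.\tag{4.2}$$

Given $(v,w)\in R(C)$, choose $\eta$-orbits as in the definition, with $\eta\to0$, and continue each forever with $p_n=0$. We call these *approximating orbits*. By (4.1) with $e=w$, the added velocities stay within $\eta$ of $w$.

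For $v'\in-C$, call wall $i$ *frontal* if $\nu_i\cdot v'>0$. The other walls define the tangent cone of $C$ at $-v'$, and this cone contains $v'$. Applying (4.1) in that cone with $e=v'$ gives:

**(F)** Once an approximating orbit has velocity $v'+o(1)$, it keeps that velocity until the next step at which a frontal wall is active.

**LEMMA 1.** *Let $(v,w)\in R(C)$.*

*(a) $|w|\le|v|$, with equality only if $w=v$.*

*(b) If $\nu_i\cdot\nu_j\le0$ for distinct walls of $C$, then $w$ is the projection of $v$ onto $C\cap(-C)$.*

*Proof.* (a) Use (4.1) with $e=0$. If $|w|=|v|$, then $\sum|k_n|^2\to0$, so $\sup_n|v_{n+1}-v_n|\to0$. At the first step $n\ge1$ with an active wall frontal for $v$, (F) would give $v_{n+1}=v+o(1)$, contradicting (4.2). So there is no such step, and $w=v$.

(b) If wall $i$ is inactive at $y_{n+1}$, then $\nu_i\cdot k_n\le0$. With (4.2), this gives $\nu_i\cdot v_n\ge-2\eta$ for all $n$. Hence $w\in C\cap(-C)$. The component of the velocity in this subspace changes only through the $p_n$. ∎

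At continuity points of $\dot\phi$ the reaction is orthogonal to the velocity. The chain rule and Lemma 1(a) therefore give, for every motion,

$$d\big(\tfrac12|\dot\phi|^2\big)\le\dot\phi\cdot(u-\gamma\dot\phi)\,dt.\tag{4.3}$$

Let $u^\varepsilon(t)=b(X_n,\xi_n)$ on $[n\varepsilon,n\varepsilon+\varepsilon)$. In the next two lemmas $\varepsilon\to0$ along a sequence, and the damping may vary with limit $\gamma\ge0$. The time origin may be moved to any step. We work on an interval $I$ whose compact subintervals eventually lie in the time range of the algorithm.

**LEMMA 2.** *Take realizations of (1.1) with uniformly bounded velocities on $I$. Along a subsequence, $x^\varepsilon\to\phi$ locally uniformly, $\dot x^\varepsilon\to\dot\phi$ almost everywhere, and $u^\varepsilon\to u$ weakly, where $\phi$ is a motion with force $u$. If $I$ begins at $0$ and $(X_0,V_0)\to(x,v)$ with $v\in C(x)$, then $\dot\phi(0+)=v$.*

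*Proof.* First extract $\phi$ and $u$. Near a time $t$, the sequence $(X_n-\phi(t))/\varepsilon$ is an orbit of $C(\phi(t))$ with velocities $V_n$ and perturbations $O(\varepsilon)$ per step. By (4.1) with $d>0$, the sum of the $|k_n|$ is bounded there. So is the sum of their coefficients in the normals, since $-e\cdot\nu_i\ge d$.

Helly's theorem now gives convergence of the velocities and the reaction measures, and hence the equation in (2.3). Between times $t\pm h$ at which the velocities converge, the perturbations sum to $O(h)$. This gives the impact relation. The last assertion is (4.1) with $e=v$. ∎

The same proof applies to approximating orbits whose time and space are divided by a common factor tending to infinity. The limit is then an undamped motion in $C$ with zero force.

**LEMMA 3.** *Let $A_\varepsilon$ be events on which the velocities are uniformly bounded on $I$. If $\liminf\varepsilon\log P(A_\varepsilon)\ge-s$, then some limit of realizations from $A_\varepsilon$ has cost at most $s$.*

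*Proof.* The limit pairs $(\phi,u)$ form a compact set. If one of them has cost above $s$, there is a compactly supported step function $\alpha$ with $\int[\alpha\cdot u-H(\alpha,\phi)]\,dt>s$. Since

$$E\exp\sum_n\big[\alpha(n\varepsilon)\cdot b(X_n,\xi_n)-H(\alpha(n\varepsilon),X_n)\big]=1,$$

a neighborhood of that pair has probability at most $e^{-s'/\varepsilon}$, for some $s'>s$ and all small $\varepsilon$. If every limit pair had cost above $s$, finitely many such neighborhoods would contain all realizations from $A_\varepsilon$ for small $\varepsilon$. This contradicts the hypothesis. ∎

Since $|V_{n+1}|\le(1-\gamma\varepsilon)|V_n|+\varepsilon B$, the set $K=G\times\{|v|\le B/\gamma\}$ is invariant. Lemma 3 thus gives the upper bound in Theorem 1.

## 5. The Structure of Impacts.

Three operations take motions to motions, by the invariances of $R(C)$. The letter $\chi$ always denotes a smooth cutoff with values in $[0,1]$.

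*Multiplication.* If $y$ is a motion in a cone and $\theta(t)>0$ is $C^2$, then $\theta y$ is a motion with force

$$\theta u+2\dot\theta\dot y+(\ddot\theta+\gamma\dot\theta)y.\tag{5.1}$$

*Change of time.* Let $\phi$ have damping $\gamma_0$, and let $\lambda=\dot\vartheta>0$ solve $\dot\lambda=\gamma_0\lambda^2-\gamma\lambda$. Then $\phi\circ\vartheta$ has damping $\gamma$ and force $\lambda^2\,u\circ\vartheta$. In particular, $\sigma(t)=(1-e^{-\gamma t})/\gamma$ converts undamped motions into damped ones.

*Backing off.* Suppose that a motion ends at $x$ at time $0$ with velocity $v$. On a short interval $[-h,0)$, all its active normals are orthogonal to $v$. Subtract $\delta\chi(t)v$, where $\chi$ rises from $0$ to $1$ inside this interval. For small $\delta>0$ this gives a motion ending in the state $(x-\delta v,v)$. Its final velocity is tangent, and its force has changed by $O(\delta)$.

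For the rest of this section, $C$ is a pointed cone and the damping is zero. Let $v\in-C\setminus\{0\}$ and $h>0$. An *approach* is a sequence of motions in $C\setminus\{0\}$ such that:

- each starts in the state $(-hv,v)$ and ends with a tangent velocity;
- the forces tend uniformly to zero;
- the durations tend to $h$, and the paths tend uniformly to $(t-h)v$.

Say that $v$ *leads to* $w$ if, for every $h$, there is an approach whose final velocities tend to $w$. For $v'\in-C\setminus\{0\}$, write $v\succeq v'$ if, for every $h$, there is an approach with final states $(-\delta_jv',v')$, where $\delta_j>0$. These states are aimed exactly at the apex.

Approaches can be concatenated. Hence $\succeq$ is transitive, as well as reflexive. If $v\succeq v'$ and $v'$ leads to $w$, then $v$ leads to $w$. The set to which $v$ leads is closed.

Consider a force-free motion $y$ with $y(t)=q+tv$ for $t\le0$, where $q\in C\setminus\{0\}$. Shrink it to $\lambda y(t/\lambda)$, replace its straight part by $tv+\lambda\chi(t)q$ on $[-h,0]$, and let $\lambda\to0$. This proves the first statement below. Backing off proves the second.

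**(P1)** $v$ leads to $\dot y(t)$ for every continuity point $t$ before $y$ reaches the apex.

**(P2)** If $y$ first reaches the apex with velocity $v'\ne0$, then $v\succeq v'$.

**LEMMA 4.** *Let $(v,w)\in R(C)$ with $v\ne0$. Either $v$ leads to $w$, or $v\succeq v'$, where $v'$ is the first velocity of a $0$-orbit whose velocities converge to $w$.*

*Proof.* Take approximating orbits. Pass to a subsequence along which the closures of their sets of velocities converge, in the Hausdorff metric, to a compact set $\Gamma$. For each $v'\in\Gamma$, choose indices $n(v')$ at which the velocities tend to $v'$. By (4.1), every point of $\Gamma\cap C$ equals $w$.

Fix $e$ interior to $C$, and put $\Phi(v')=|v'-e|^2$. By (4.1), there is $c>0$ such that, uniformly in $n\le n'$,

$$c|v_{n'}-v_n|\le\Phi(v_n)-\Phi(v_{n'})+o(1).\tag{5.2}$$

Thus $\Phi$ is one-to-one on $\Gamma$, and points with larger $\Phi$ occur earlier.

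Let $\Gamma_0=\{v'\in\Gamma:v\succeq v'\}$, and let $v_*$ minimize $\Phi$ on the closure of $\Gamma_0$. If $v_*=0$, then $w=0$ and $v$ leads to $w$. Assume from now on that $v_*\ne0$.

We claim that $v_*\in\Gamma_0$. Otherwise take $v^l\in\Gamma_0$ tending to $v_*$, with $\Phi(v^l)$ strictly decreasing. Fix a large $l$. By (5.2), $\nu_i\cdot v_n>0$ for $n(v^l)\le n\le n(v_*)$ and every wall $i$ frontal for $v_*$. By (4.2), no such wall is active for $n(v^l)\le n<n(v_*)$.

For $l'>l$, the stretch from $n(v^l)$ to $n(v^{l'})$ is therefore an orbit of the tangent cone $C'$ of $C$ at $-v_*$. Letting $l'\to\infty$ gives $(v^l,v_*)\in R(C')$. So the path equal to $-v_*+tv^l$ for $t\le0$, and to $(t-1)v_*$ on $[0,1]$, is a force-free motion. By (P2), $v^l\succeq v_*$. This proves the claim.

Let $m$ be the first index after $n(v_*)$ at which a wall frontal for $v_*$ is active. It exists for all but finitely many of the orbits, since otherwise (F) gives $w=v_*\in C\cap(-C)$. Also $v_{m-1}\to v_*$. Restart the orbits at $m-1$.

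If $|y_m|$ is bounded along a subsequence, we obtain a limiting $0$-orbit with first velocity $v_*$. Its velocities converge to a point of $\Gamma\cap C$, hence to $w$. This is the second alternative.

If $|y_m|\to\infty$, divide time and space by $|y_m|$. We obtain a force-free motion $y$ on $[0,\infty)$, starting at a unit vector $q$ on a frontal wall. As in Lemma 2, $(v_*,\dot y(0+))$ satisfies the impact relation at $q$. We may thus extend $y$ backward by $q+tv_*$.

Because the wall is frontal, $\dot y(0+)\ne v_*$. By (5.2), all later one-sided velocities lie in $\Gamma$ and have $\Phi<\Phi(v_*)$. By (P2) and the minimality of $v_*$, the motion cannot first reach the apex with nonzero velocity. It either arrives with velocity zero or never arrives. In the latter case $\dot y$ converges by (5.2), and its limit $\lim y(t)/t$ lies in $C$. In both cases the terminal velocity belongs to $\Gamma\cap C$, so it equals $w$. By (P1), $v_*$ leads to $w$, and therefore so does $v$. ∎

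## 6. The Lower Bound.

Consider a continuous path $\phi$ on $[0,T]$, together with an initial velocity $v$ and a final velocity $v'$. Call it *attainable at cost $s$* if, for every $\eta>0$, there is $\delta>0$ with the following property. For all small $\varepsilon$, and every initial state within $\delta$ of $(\phi(0),v)$, the probability is at least $e^{-(s+\eta)/\varepsilon}$ that some $n$ satisfies

$$|n\varepsilon-T|\le\eta,\qquad|V_n-v'|\le\eta,\qquad\max_{j\le n}|X_j-\phi(j\varepsilon\wedge T)|\le\eta.$$

By the strong Markov property, attainable paths with matching states can be concatenated, and their costs add. Attainability also passes to limits in which the initial state is fixed and the durations, paths, final velocities and costs converge. A motion is called *attainable* if it is attainable at its own cost.

A motion has a *margin* if $(u(t),\phi(t))$ stays at a positive distance from $\{L=\infty\}$. By convexity and (2.1), a margin survives small uniform perturbations, multiplication of the force by factors in $[0,1]$, and averaging of the force over short intervals. In the constructions below, costs therefore converge by bounded convergence.

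If $(u,x)$ is interior to $\{L<\infty\}$, an exponential tilt gives $b(x,\xi)$ the mean $u$ at relative entropy $L(u,x)$. We can thus prescribe the conditional mean $u_n$ of $b(X_n,\xi_n)$ as a function of the past. If $\varepsilon\sum L(u_n,X_n)\le s$ under the resulting law $Q$, then

$$Q(A)\log\big(1/P(A)\big)\le s/\varepsilon+\log2.\tag{6.1}$$

**LEMMA 5.** *Every motion on a compact interval that has a margin, and whose initial and final velocities are tangent, is attainable.*

*Proof.* We use induction on the largest number of simultaneously active walls.

Cut the motion at finitely many continuity points of $\dot\phi$. We may then assume that only the walls active at one point $x_0$ of the original path are ever active, and that the others stay at a positive distance. Let $\pi$ be the projection onto the span of these normals. Then $y=\pi(\phi-x_0)$ is a motion in the pointed cone $C=\pi C(x_0)$. The remaining component solves a linear equation with no reaction.

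We describe modifications by giving $y$ and the full force. The linear equation is always solved again from its original initial data, and we suppress this component when naming states. The induction hypothesis covers motions with $y\ne0$ throughout. If no wall is active, Steps 1 and 2 suffice, which starts the induction.

*Step 1. Constant force from the apex.* Let the force $u$ be constant, put $p=\pi u$, and start in the state $(0,w)$. The motion is unique in two cases.

(a) $w=0$ and $p\in N(x_0)$. By (4.3), $\frac12|\dot y|^2-p\cdot y$ is nonincreasing. Both terms are nonnegative, so $y\equiv0$.

(b) $w$ and $p$ are nonnegative multiples of one unit vector $e\in C$. Let $\dot z=|p|-\gamma z$ with $z(0)=|w|$. Then $e\cdot\dot y\ge z$ by (2.3), and $|\dot y|\le z$ by (4.3). Hence $\dot y=ze$.

In either case the motion is attainable, given a margin. Indeed, prescribe $u_n=u$ until the algorithm leaves a thin tube about the motion. With $Q$-probability tending to one, uniformly in the initial state, the partial sums of $\varepsilon(b(X_n,\xi_n)-u)$ stay below $\varepsilon^{1/4}$ up to that time. By Lemma 2 and uniqueness, such realizations converge to the motion as $\varepsilon,\delta\to0$. In particular they do not leave the tube. Now apply (6.1).

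*Step 2. Resting at the apex.* If $y\equiv0$, then $\pi u(t)\in N(x_0)$ almost everywhere. Replace $u$ by its averages over short intervals, use Step 1(a), and pass to the limit.

*Step 3. Leaving with nonzero velocity.* Let $y(0)=0$ and $\dot y(0+)=w\ne0$. Choose a continuity point $h$ so small that all normals active on $(0,h]$ are orthogonal to $w$.

Start in $(0,w)$ and apply zero force for a time $\delta$, using Step 1(b). Then follow

$$y(t)+(\sigma(t+\delta)-\sigma(t))w,\qquad0\le t\le h.$$

This path has the original force and the required initial state. It avoids the apex and has tangent end velocities, so the induction hypothesis applies. Letting $\delta\to0$ shows that $y|_{[0,h]}$ is attainable from $(0,w)$.

*Step 4. Aiming.* Let $\psi$ be a force-free flight on $[0,T]$ whose $y$-component runs along a ray and reaches the apex at time $T$ with velocity $v'\ne0$. Let $(y_n,v_n)$ be a $0$-orbit with $v_0=v'$. We claim that, for each fixed $j$, the path $\psi$ is attainable with final velocity $v_j$.

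We may assume that $y_0$ and $-v'$ are interior to $C$. To see this, note that $v_j$ is continuous in $(y_0,v')$. Moreover, during the first half of the flight we can change smoothly to a nearby interior ray. This takes a small force and is covered by the induction hypothesis.

Let $n_\varepsilon=\lfloor T/\varepsilon\rfloor$, and define reference points

$$\bar x_n=\psi\big(T-(n_\varepsilon-n)\varepsilon\big)+\varepsilon y_0+\chi(n\varepsilon)(A_0+n\varepsilon A_1).$$

Here $\chi=1$ near $0$ and $\chi=0$ after $T/2$. The vectors $A_0,A_1=O(\delta+\varepsilon)$ are chosen so that $\bar x_0=X_0$ and $\bar x_{-1}=X_{-1}$. For small $\delta$ and $0\le n\le n_\varepsilon$, the reference points lie at least $c\varepsilon$ inside $G$. They satisfy (1.1) without projection, with $b$ replaced by forces $\bar u_n=O(\delta+\varepsilon)$.

Put $\Delta_n=X_n-\bar x_n$, and prescribe

$$u_n=\bar u_n+\varepsilon^{-2}\big[(\gamma\varepsilon-2\sqrt\varepsilon)(\Delta_n-\Delta_{n-1})-\varepsilon\Delta_{n-1}\big].$$

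Let $\zeta_n$ be $b(X_n,\xi_n)$ minus its conditional mean. With $\mu=1-\sqrt\varepsilon$, set

$$g_n=\varepsilon^2\sum_{i<n}\mu^{n-1-i}\zeta_i.$$

Stop tilting if $|g_n|$ exceeds $\varepsilon^{5/3}$. As long as no projection occurs, substitution in (1.1) gives $\Delta_n-\mu\Delta_{n-1}=g_n$. Before stopping we therefore have, by induction on $n$,

$$|\Delta_n|\le\varepsilon^{7/6},\qquad|\Delta_n-\Delta_{n-1}|\le2\varepsilon^{5/3},\qquad u_n-\bar u_n=O(\varepsilon^{1/6}).$$

So no projection does occur, and the tilts are admissible.

Since $\sum\mu^{2i}\le\varepsilon^{-1/2}$, Azuma's inequality bounds the $Q$-probability of stopping by $O(\varepsilon^{-1})\exp(-c\varepsilon^{-1/6})$. Outside this event,

$$\big(\pi(X_{n_\varepsilon}-x_0)/\varepsilon,\ \pi V_{n_\varepsilon}\big)\to(y_0,v').$$

The next $j$ steps then follow the orbit, whatever the noise. The claim follows from (6.1).

*Step 5. An impact.* Suppose that $y$ arrives at the apex with velocity $v\ne0$, and let $(v,w)\in R(C)$. We show that a short final piece of $y$ is attainable with final velocity $w$.

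Back off to the state $(-\delta v,v)$. This modified piece is attainable by induction. Apply Lemma 4 with $h=\delta$, and convert the resulting approach to damping $\gamma$ using $\sigma$. Its members are also attainable by induction.

In the first alternative of Lemma 4, pass to the limit along the approach. In the second, first append the remaining flight to the apex. Apply Step 4 to the suitably scaled $0$-orbit, let $j\to\infty$, and then pass to the limit along the approach. Either way, the force-free flight from $(-\delta v,v)$ to the apex is attainable with final velocity $(1-\gamma\delta)w$. Now let $\delta\to0$.

*Step 6. Leaving from rest.* Suppose that $y(0)=\dot y(0+)=0$, and that $(y(t),\dot y(t+))\ne(0,0)$ on $(0,h]$, where $h$ is a continuity point. By Lemma 1(a), both one-sided velocities are nonzero at each zero of $y$ in $(0,h]$. These zeros are therefore isolated, although they may accumulate at $0$. By (4.3), $|\dot y(t)|\le Bt$ and $|y(t)|\le Bt^2$.

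Choose a small continuity point $t_1$ with $y(t_1)\ne0$. Let $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. For $\theta_0\in(0,1)$, put

$$\theta(t)=\theta_0+(1-\theta_0)\,\chi\!\left(\frac{2\log(t/t_1)}{\log(1/t_1)}\right).$$

Then $\theta=1$ after $\sqrt{t_1}$, and $t|\dot\theta|+t^2|\ddot\theta|=O(1/\log(1/t_1))$, uniformly in $\theta_0$. On $[t_1,h]$ use the path $\theta y$ with the force (5.1). This force is $\theta u+o(1)$ uniformly as $t_1\to0$, so it has a margin.

For the interval $[0,t_1]$, choose a $C^2$ curve $g$ with the following properties. Near $0$ it is the motion from rest under the constant force $y(t_1)$. For $t>0$ it stays in the relative interior of the smallest face of $C$ containing $y(t_1)$. At $t_1$ it matches $(y,\dot y)$, which is possible because $\dot y(t_1)$ is tangent. Use the path $\theta_0g$ with force $\theta_0(\ddot g+\gamma\dot g)$, taking $\theta_0$ so small that this force has norm at most $\rho/2$.

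The new motion begins as in Step 1(b), and afterward has finitely many zeros. It is attainable by Steps 3 and 5 and the induction hypothesis. Let $t_1\to0$.

*Step 7. Assembly.* Let $Z$ be the set of times at which $y(t)=\dot y(t+)=0$, including the final time if $y$ vanishes there. By Lemma 1(a), $Z$ is closed. Call the components of its complement *excursions*.

Keep finitely many excursions, including any that contain an endpoint of the time interval. On all the others, replace both $y$ and $u$ by zero. Almost everywhere on $Z$ we have $\ddot y=0$, so $\pi u\in N(x_0)$ there. The result consists of finitely many excursions and resting intervals. As more excursions are kept, it converges to the original motion, and its cost converges too.

The resting intervals are attainable by Step 2. An excursion beginning in $Z$ is started by Step 6. Its compact subintervals contain finitely many zeros, which are handled by Steps 3 and 5. If it ends at the apex with nonzero velocity, use Step 5 with $w=0$. If it ends there with zero velocity, stop just before the end and pass to the limit. This completes the induction. ∎

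It remains to remove the margin. Take a motion of finite cost and shift time so that it ends at $0$. *Slow it down* by the change of time with $\gamma_0=\gamma$, $\vartheta(0)=0$, and

$$\lambda(t)=(1+\delta e^{\gamma t})^{-1}.$$

By (2.1), the new force $\lambda^2\,u\circ\vartheta$ has a margin on every bounded interval. The cost rises by at most $L_0\int(1-\lambda^2)\,dt\le2\delta L_0/\gamma$, and $|\vartheta(t)-t|\le\delta/\gamma$. An initial state at rest is unchanged.

Hence *every motion of finite cost that starts at rest and ends with a tangent velocity is attainable.* Any motion can be stopped at a continuity point arbitrarily near $T$, and the velocities of the algorithm are bounded. This proves the lower bound in Theorem 1.

Finally, suppose that $\phi_j\to\phi$ and $S_G^\gamma(T,\phi_j)\le s$. By the lower bound, there are $\varepsilon_j\to0$ with

$$P\{\|x^{\varepsilon_j}-\phi_j\|<1/j\}\ge e^{-(s+1/j)/\varepsilon_j}.$$

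Lemma 3 gives $S_G^\gamma(T,\phi)\le s$. The level sets are thus closed. They are equi-Lipschitz by (4.3), and so compact. Theorem 1 is proved. ∎

## 7. Escape Times.

The argument for Theorem 2 follows the pattern of Freidlin and Wentzell (1984). The usual local controllability is unavailable, since a state near $(\Theta,0)$ need not be reachable from rest. Lemma 6(b) replaces it.

Put $\mathcal E=f(\phi)+\frac12|\dot\phi|^2$. By (4.3) and (2.2),

$$d\mathcal E\le\big[\dot\phi\cdot(u-\bar b(\phi))-\gamma|\dot\phi|^2\big]dt\le\frac{B^2}{2\gamma}L(u,\phi)\,dt.\tag{7.1}$$

**LEMMA 6.** *Let $\gamma>0$, and let $\phi$ be a motion of finite cost on a half line.*

*(a) At the infinite end, $\dot\phi\to0$ and every limit point of $\phi$ is critical.*

*(b) Suppose that the half line is $(-\infty,0]$ and that $\phi(t)\to\Theta$ as $t\to-\infty$. For each $\eta>0$, there is a motion on a bounded interval from rest at $\Theta$ to $\phi(0)$ whose cost exceeds that of $\phi$ by at most $\eta$. It ends at rest if $\phi$ does.*

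*Proof.* (a) By (2.2), $u-\bar b(\phi)$ is square integrable. By the first inequality in (7.1), so is $\dot\phi$. The speed increases at rate at most $B$, so $\dot\phi\to0$. Integrating (2.3) over unit intervals on which $\phi\to x$ gives $\bar b(x)\in N(x)$.

(b) Slow the motion down, and fix a large $M$. Choose $t_0$ such that, for $t\le t_0$, only walls active at $\Theta$ are active and

$$2M|\dot\phi|+(M^2+\gamma M+\ell)|\phi-\Theta|\le\rho.$$

Let $\chi=1$ before $t_0-1$ and $\chi=0$ after $t_0$. For $t_1<t_0-1$, put

$$\omega(t)=\chi(t)\big(1+M(t-t_1)\big)e^{-M(t-t_1)},\qquad t\ge t_1.$$

Then $\Theta+(1-\omega)(\phi-\Theta)$ is a motion on $[t_1,0]$ starting at rest at $\Theta$. Before $t_0-1$ we have $|\dot\omega|\le M\omega$ and $|\ddot\omega|\le M^2\omega$. By (5.1) and (2.1), the extra cost there is at most $L_0\int\omega\le2L_0/M$. On $[t_0-1,t_0]$ there is a margin, so the extra cost tends to zero as $t_1\to-\infty$. ∎

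*Proof of Theorem 2.* Write $S=S_D^\gamma(\Theta)$. It is finite, because a segment can be traversed from rest with a force of norm at most $\rho$.

Suppose that $P\{\tau_D^\varepsilon=n_\varepsilon\}\ge e^{-s/\varepsilon}$ along a sequence. If $\varepsilon n_\varepsilon$ is bounded, Theorem 1 gives $s\ge S$. If $\varepsilon n_\varepsilon\to\infty$, move the time origin to $n_\varepsilon$. Lemma 3 gives a motion on $(-\infty,0]$ of cost at most $s$ that stays in $\bar D$ and ends outside $D$. Lemma 6 again gives $s\ge S$. Summing over $n$, we obtain

$$P\{\tau_D^\varepsilon\le e^{(S-\eta)/\varepsilon}\}\to0\qquad\text{for every }\eta>0.$$

For the other direction, take a nearly optimal motion ending at $x\notin D$. Slow it down, back off, and append a short force-free flight to $x$ (a pause, if the final velocity is zero). There are points $x'\notin\bar D$ arbitrarily close to $x$. Adding $\chi(t)(x'-x)$ during the flight gives a motion that leaves $\bar D$ at cost below $S+\eta$.

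By attainability, there is a neighborhood $O$ of $(\Theta,0)$ from which the algorithm escapes within $O(1/\varepsilon)$ steps with probability at least $e^{-(S+2\eta)/\varepsilon}$.

There is also a $T$ such that, for small $\varepsilon$ and from any state in $K$, the algorithm escapes or enters $O$ within $T/\varepsilon$ steps with probability at least $1/2$. Otherwise Lemma 3 would give a motion of zero cost on $(0,\infty)$ that stays in $\bar D$ and whose state avoids $O$ almost everywhere. This contradicts Lemma 6(a).

Repeated trials now give $E\tau_D^\varepsilon\le\text{const}\cdot\varepsilon^{-1}e^{(S+2\eta)/\varepsilon}$. Both assertions follow. ∎

*Proof of Theorem 3.* An isolated critical point that is a local minimum is a strict one. So $f-f(\Theta)$ is bounded below by a positive number on a small sphere about $\Theta$, and (7.1) gives $S_D^\gamma(\Theta)\ge c\gamma$. A segment traversed with small force gives $S_D^\gamma(\Theta)\le M$ for $\gamma\le1$. For a face $F$, let $\pi_F$ be the projection onto its direction space.

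*Suppose that $\Theta$ is not a vertex.* It lies in the relative interior of a face $F$ of positive dimension, possibly $G$ itself. By strict complementarity, $\bar b-\pi_F\bar b\in N(\Theta)$ near $\Theta$. In particular, $f|_F$ has no other critical point nearby.

Fix $x'\in F\setminus\{\Theta\}$ close to $\Theta$, and take $D$ so small that $x'\notin D$. Solve $\ddot z+\gamma\dot z=\pi_F\bar b(z)$ from rest at $x'$. The energy decreases, so for every $\gamma>0$ the solution stays near $\Theta$ and converges to it. Its speed is bounded independently of $\gamma$, and

$$\gamma\int_0^\infty|\dot z|^2dt=f(x')-f(\Theta).$$

The reversed path $\phi(t)=z(-t)$ is a motion with force $\bar b(\phi)+2\gamma\dot\phi$. For small $\gamma$, (2.2) and Lemma 6(b) give

$$S_D^\gamma(\Theta)\le4M_0\gamma\,\big(f(x')-f(\Theta)\big).\tag{7.2}$$

*Suppose that $\Theta$ is a vertex.* Normalize $f(\Theta)=0$, and put $g=\bar b(\Theta)$. Since $g$ is interior to $N(\Theta)$, we have $\pi_Fg\ne0$ for every face $F\ni\Theta$ of positive dimension. Choose a small ball $W$ about $\Theta$, with $\bar W\subset D$, that meets only the walls active at $\Theta$ and on which $g\cdot\pi_F\bar b(x)\ge c_1>0$ for all these faces. Choose $h>0$ below the minimum of $f$ on $\partial W$.

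Start the algorithm at rest at $\Theta$, and let $\tau'$ be the first $n$ with $f(X_n)+\frac12|V_n|^2\ge h$. For small $\varepsilon$, the algorithm stays in $W$ until $\tau'$. Up to that time its energy rises by at most $M_1\varepsilon$ per step, with $M_1$ independent of $\gamma$.

Suppose that $S_D^{\gamma_j}(\Theta)\to0$ for some sequence $\gamma_j\to0$. By Theorem 2, there are $\varepsilon_j\to0$ and $n_j$ such that $\varepsilon_j\log P\{\tau'=n_j\}\to0$. We may assume that $\varepsilon_jn_j\to t_0\in(0,\infty]$. Lemma 3 gives an undamped motion of zero cost on $(-t_0,0)$, lying in $\bar W$, with

$$h-M_1|t|\le\mathcal E(t)\le\min\{h,\ M_1(t+t_0)\}.$$

Its force is $\bar b(\phi)$, so its energy is nonincreasing. Hence $\mathcal E\equiv h$ and $t_0=\infty$. By Lemma 1(a), $\dot\phi$ is continuous. The motion never visits $\Theta$, where its velocity and energy would vanish.

Consider the set of times at which $\phi$ lies in the relative interior of a face $F$. On this set $(I-\pi_F)\dot\phi=0$. The derivative measure of a continuous function of bounded variation vanishes on each of its level sets. Therefore $d\dot\phi=\pi_F\,d\dot\phi=\pi_F\bar b(\phi)\,dt$ on this set. Summing over faces gives $d(g\cdot\dot\phi)\ge c_1\,dt$ on $(-\infty,0)$. This contradicts the boundedness of $\dot\phi$. ∎

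*Proof of the Corollary.* Let $D=[0,d)$. By Theorem 3, $S_D^\gamma(0)\ge c>0$ for small $\gamma$. The critical points are $0$, $x_1$ and $x_2$.

Since $f(1)>f(x_1)$, the construction leading to (7.2) takes a particle from rest at $x_2$ to rest at any $x'\in(x_1,x_2)$. Its cost is at most $M\gamma$, with $M$ independent of $x'$. From rest near $x_1$, the particle can be moved to rest slightly to the left of $x_1$ at arbitrarily small cost. It then descends at zero cost, hits $0$, and stops.

By Lemmas 3 and 6(a), from any state in $K$ the algorithm comes close to rest at a critical point within $O(1/\varepsilon)$ steps, with probability at least $1/2$. Hence, when $M\gamma<c/4$, the mean time to reach any fixed neighborhood of $(0,0)$ is at most $e^{c/3\varepsilon}$ for small $\varepsilon$.

Let $n=\lfloor e^{c/2\varepsilon}\rfloor$ and $\eta>0$. By Theorem 2, if the neighborhood is small enough, the probability of leaving $D$ within $n$ steps of reaching it is at most $\eta$ for small $\varepsilon$. Thus $P\{X_n\notin D\}\le\eta+o(1)$, uniformly over initial states in $K$. Every stationary law is carried by $K$, and the result follows. ∎
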